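# ON LOCAL AND GLOBAL MINIMA UNDER GLOBAL STRESS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We study the minimum weight sizing of a linearly elastic truss whose stress limit must hold for every load in a given set. There is one material, with the same limit in tension and compression. Each bar has its own design variable, with a lower bound but no upper bound. The loads are those combinations of $m$ basic loads whose coefficient vectors lie in a symmetric convex body $Z$. Taking all unit loads gives the stress counterpart of Svanberg's global displacement constraint. Unlike that constraint, it may have a nonconvex feasible set.

We ask for which sets $Z$ a local minimum can be trusted, whatever the truss and the basic loads. The answer is: exactly for the ellipsoids.

i) If $Z$ is an ellipsoid and the lower bounds are zero, then every Kuhn-Tucker point is a global minimum point.

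ii) If $Z$ is an ellipsoid and the lower bounds are arbitrary, then a Kuhn-Tucker point exceeds the minimum weight by at most $0.2760\ldots$ times the weight of the design with all bars at their lower bounds. This constant is determined exactly. It cannot be improved even for local minima under a single load.

iii) If $Z$ is not an ellipsoid, then suitable plane ten-bar trusses and basic loads give local minima that are too heavy by any prescribed factor, for all sufficiently small lower bounds.

## 1. Introduction

Svanberg [1] showed that a displacement or stress constraint may produce non-global local minima. He also showed that convexity returns if all displacements are bounded under all unit loads, a requirement he called a global displacement constraint. The intermediate "semiglobal" constraint $\|K^{-1}p\|\le\alpha$ may again be nonconvex.

One natural member of this family is missing from [1]: the requirement that no *stress* be too large under any unit load. We call it a global stress constraint. By reciprocity it is a collection of semiglobal constraints, one for each bar, so non-global local minima are to be expected. We show that with zero lower bounds there are none. We then measure the effect of positive lower bounds, and determine all load combination rules that behave in this way.

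The closest earlier results concern the global optimum. For one load and zero lower bounds, the minimum weight is given by a linear program [2] and is attained by a fully stressed design. Levy [3] derived the fully stressed property from the Lagrange conditions, and Svanberg [4] analysed the convergence of the stress ratio method. We claim nothing new in that case. For several separate loads, a fully stressed design need not be optimal [5], [6].

Ellipsoids of loads have been used with compliance constraints, which are convex [7], and with stress constraints, which were treated numerically [8]. The convex program (4.1) below is known from the theory of A-optimal experiments, see [9, Theorem 4.1], and that theory also yields the optimal value in our ellipsoidal problem with zero lower bounds. It does not describe the local minima of the nonconvex problem. We have not found theorems 5.1 and 6.1, or theorem 4.2 for $m>1$, in the literature. Theorem 5.1 appears to be new even for a single load.

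Throughout, the truss is pin-jointed and has $n$ bars and $N$ degrees of freedom. Units are chosen so that the density, Young's modulus and the allowable stress all equal 1. The variable $x_j$ is the volume of bar $j$. Under a displacement $u$, the stress in bar $j$ is $b_j^Tu$, where $b_j$ is a constant vector. Hence

$$w(x)=\sum_j x_j,\qquad K(x)=\sum_j x_jb_jb_j^T .$$

The $b_j$ are assumed to span $R^N$. The vector of lower bounds is $a\ge0$, and

$$X=\{x\mid x\ge a,\ K(x)\text{ positive definite}\}.$$

The stress limit applies to every bar, also when $x_j=0$. The case $a=0$ is thus the limit of ordinary sizing problems, and the "singular" optima obtained by deleting a bar together with its constraint [10] play no role.

We write $\|s\|$ for the euclidean norm and $s\cdot v$ for $s^Tv$. In the examples we use the fact that every vector $b\neq0$ in $R^2$ or $R^3$ can occur as a $b_j$: join a free node at the origin to a support at $-b/\|b\|^2$.

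## 2. The optimization problem

Let the basic loads be the columns of an $N\times m$ matrix $L$. The truss must carry $Lz$ for every $z$ in a compact set $Z$ that spans $R^m$. Replacing $Z$ by the convex hull of $Z\cup(-Z)$ does not change this requirement. We therefore assume that $Z$ is convex and symmetric about the origin. Then

$$|s|_Z=\max_{z\in Z}z\cdot s$$

is a norm. The stresses in bar $j$ under the $m$ basic loads form the vector

$$s_j(x)=L^TK(x)^{-1}b_j ,$$

and our problem is

$$\text{P}:\qquad \min w(x)\quad\text{subject to}\quad x\in X,\quad |s_j(x)|_Z\le1,\quad j=1,\dots,n .$$

Its feasible set is denoted by $\Omega(a)$.

Separate load cases correspond to a cross-polytope $Z$, and independently varying loads to a cube. A fixed load with an ellipsoidal perturbation corresponds to a cylinder. The "square root of the sum of squares" rule corresponds to a ball. A single load, $m=1$, counts as an ellipsoidal case. If $Z$ is an ellipsoid, we may absorb its shape in $L$ and assume that it is the unit ball.

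Differentiation gives

$$\frac{\partial s_i}{\partial x_j}=-(b_i^TK^{-1}b_j)\,s_j .\tag{2.1}$$

When $Z$ is the unit ball, the Kuhn-Tucker conditions for the Lagrangian $w+\frac12\sum\mu_i(\|s_i\|^2-1)$ therefore read as follows.

**Definition 2.1**: Let $Z$ be the unit ball. A point $x\in\Omega(a)$ is a KT-point if there are numbers $\mu_i\ge0$, with $\mu_i=0$ unless $\|s_i\|=1$, such that the vectors

$$v_j=V^Tb_j,\qquad V=K^{-1}\sum_i\mu_ib_is_i^T,$$

satisfy $s_j\cdot v_j\le1$ for all $j$, with equality if $x_j>a_j$.

In this case every local minimum point is a KT-point. Indeed, $s_j(\lambda x)=s_j(x)/\lambda$, so for small $\varepsilon>0$ the direction $x+\varepsilon(1,\dots,1)^T$ points strictly into all active constraints. This is the constraint qualification of Mangasarian and Fromovitz.

**Definition 2.2**: A feasible design is fully stressed if $|s_j|_Z=1$ whenever $x_j>0$.

The following standard argument lets us construct examples with some lower bounds equal to zero, and make these bounds positive afterwards.

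**Lemma 2.3**: Let $Z$ be arbitrary. For the lower bounds $a^0$, let $x^*$ be a strict local minimum point and $x'$ a feasible point. Let $\varepsilon>0$. For all $a\ge a^0$ sufficiently close to $a^0$, problem P has a local minimum point within $\varepsilon$ of $x^*$ and a feasible point within $\varepsilon$ of $x'$.

Proof: For fixed $\lambda>1$, all stress constraints hold strictly at $\lambda x'$. Thus $\lambda x'+a-a^0\in\Omega(a)$ when $a$ is close to $a^0$. This proves the second statement.

Take a closed ball $B$ around $x^*$, of radius less than $\varepsilon$, on which $K$ is positive definite and such that $x^*$ is the only minimizer of $w$ on $\Omega(a^0)\cap B$. By compactness there is a $\rho>0$ with $w\ge w(x^*)+\rho$ on $\Omega(a^0)\cap\partial B$. By the second statement, applied to $x^*$, the set $\Omega(a)\subset\Omega(a^0)$ contains a point of $B$ with weight less than $w(x^*)+\rho$. The minimum of $w$ over the compact set $\Omega(a)\cap B$ is therefore attained in the interior of $B$. ∎

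## 3. Global stress constraints

**Definition 3.1**: The requirement that $|b_j^TK(x)^{-1}p|\le1$ for all $j$ and all $p$ with $\|p\|=1$ is called a global stress constraint.

This is problem P with $L=I$ and $Z$ the unit ball. It may be written $\|K^{-1}b_j\|\le1$ for all $j$, which is a semiglobal constraint in the sense of [1] for each "load" $b_j$.

**Proposition 3.2**: The feasible set of a global stress constraint may be nonconvex.

Consider a plane three-bar truss with one free node and

$$b_1=(1,0)^T,\qquad b_2=(0,\tfrac14)^T,\qquad b_3=(\tfrac18,\tfrac18)^T .$$

At $x=(1,4,16)$ and $x=(1,8,624)$ we obtain, respectively,

$$K^{-1}=\frac19\begin{pmatrix}8&-4\\-4&20\end{pmatrix},\qquad K^{-1}=\frac2{121}\begin{pmatrix}41&-39\\-39&43\end{pmatrix}.$$

In both cases bar 1 is the most stressed, with $\|s_1\|^2=80/81$ and $12808/14641$. Both designs are thus feasible, for example with $a=(1,1,1)$. At their midpoint $(1,6,320)$ we have $s_1=(43,-40)^T/58$, so that $\|s_1\|^2=3449/3364>1$.

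## 4. Ellipsoidal load combinations

In this section and the next, $Z$ is the unit ball. We call a family of vectors $\varphi_j\in R^m$ compatible if $\varphi_j=\Phi^Tb_j$ for some $N\times m$ matrix $\Phi$. The stress vectors of any design are compatible. So are the vectors $v_j$, and so are linear combinations of compatible families.

**Lemma 4.1**: Let $x$ be a KT-point, let $\varphi_j$ be compatible, and let $f_j\in R^m$ satisfy $\sum b_jf_j^T=L$. Then

$$\text{i)}\ \ \sum x_j\,s_j\cdot\varphi_j=\sum f_j\cdot\varphi_j,\qquad\qquad \text{ii)}\ \ \sum x_j\,v_j\cdot\varphi_j=\sum\mu_j\,s_j\cdot\varphi_j .$$

Proof: We have $\sum x_jb_js_j^T=L$ and $\sum x_jb_jv_j^T=KV=\sum\mu_jb_js_j^T$. Multiply by $\Phi^T$ and take traces. ∎

Define

$$W=\min\Big\{\sum\|f_j\|\ \Big|\ \sum b_jf_j^T=L\Big\}.\tag{4.1}$$

For any feasible design $x'$, with stress vectors $s_j'$, the choice $f_j=x_j's_j'$ is admissible in (4.1). Hence $w(x')\ge W$.

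**Theorem 4.2**: Let $Z$ be an ellipsoid. Every KT-point $x$ satisfies

$$W\le w(x)\le W+w(a).$$

If $a=0$, then the KT-points, the local minimum points, the global minimum points and the fully stressed designs are the same.

Proof: Apply lemma 4.1 i) with $\varphi_j=s_j$ and with $f_j$ optimal in (4.1). This gives $\sum x_j\|s_j\|^2\le W$. Next apply ii) with $\varphi_j=s_j-v_j$:

$$\sum x_j\,v_j\cdot(s_j-v_j)=\sum\mu_j(1-s_j\cdot v_j)\ge0 .$$

Subtracting, we get

$$\sum x_j\big(\|s_j\|^2-s_j\cdot v_j+\|v_j\|^2\big)\le W .$$

Each bracket is nonnegative. If $x_j>a_j$, it equals $1+\|s_j-v_j\|^2$. The bars above their lower bounds therefore weigh at most $W$ together, and the remaining bars weigh at most $w(a)$.

Now let $a=0$. Then $w(x)=W$, so $x$ is a global minimum point. Moreover $v_j=s_j$ whenever $x_j>0$, and hence $\|s_j\|^2=s_j\cdot v_j=1$ for these bars. Conversely, a fully stressed design is a KT-point with $\mu=x$, since then $v_j=s_j$. ∎

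**Corollary 4.3**: Under a global stress constraint with $a=0$, a global minimum point exists and there are no other local minimum points.

Existence holds because the constraints bound $K^{-1}$, so that the feasible set is closed.

## 5. Positive lower bounds

With positive lower bounds, non-global local minima do occur for ellipsoids. Their worst possible excess weight can be found exactly. Put

$$C(t)=\frac{t^3+2t^2+4t+4}{(t+2)(7t+6)},\qquad C^*=\min_{0\le t\le1}C(t)=0.2760\ldots$$

**Theorem 5.1**: Let $Z$ be an ellipsoid.

i) Every KT-point $x$ and every feasible point $x'$ satisfy

$$w(x)\le w(x')+C^*w(a).$$

ii) For every $c<C^*$ there is a space truss with one free node and eight bars, under a single load and with positive lower bounds, that has a local minimum point $x$ and a feasible point $x'$ with $w(x)>w(x')+c\,w(a)$.

A single load $p$ is included for every $m$, by taking $L=(p,0,\dots,0)$. For $0\le t\le1$ we use the abbreviations

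$$r=\frac{2+t}{2(1+t)},\qquad\gamma=(1+t)r^2,\qquad\zeta=rt,$$

and note that

$$\gamma+\zeta=\frac{(2+t)(2+3t)}{4(1+t)}=1+t-\frac{t^2}{4(1+t)} .\tag{5.1}$$

**Lemma 5.2**: The function

$$\Theta(d,\eta)=d-(1+t)d^2+\eta\big(\gamma-(\gamma+\zeta)d\big)-\gamma\eta^2$$

has the maximum value $C(t)$, attained at

$$d=\frac{4-3t^2}{(2+t)(6+7t)},\qquad\eta=\frac12\Big(1-\frac{2+3t}{2+t}\,d\Big).\tag{5.2}$$

Proof: Maximizing over $\eta$ gives the second formula in (5.2), and leaves

$$\frac{(2+t)^2+2(4-3t^2)d-(2+t)(6+7t)d^2}{16(1+t)} .$$

Maximize this over $d$, and use the identity

$$(2+t)^3(6+7t)+(4-3t^2)^2=16(1+t)(t^3+2t^2+4t+4).\qquad ∎$$

Proof of theorem 5.1 i): Fix $t\in[0,1]$, and let $s_j'$ be the stress vectors of $x'$. Define the compatible families

$$\varphi_j=(1+t)s_j-ts_j',\qquad\psi_j=\gamma(s_j-v_j)+\zeta(s_j-s_j'),$$

and the numbers

$$\alpha_j=s_j\cdot\varphi_j-v_j\cdot\psi_j,\qquad\beta_j=s_j'\cdot\varphi_j .$$

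If $\mu_j>0$, then $\|s_j\|=1$ and

$$s_j\cdot\psi_j=\gamma(1-s_j\cdot v_j)+\zeta(1-s_j\cdot s_j')\ge0 .$$

Lemma 4.1 ii) thus gives $\sum x_jv_j\cdot\psi_j\ge0$. Together with lemma 4.1 i) for $f_j=x_j's_j'$, this yields

$$\sum x_j\alpha_j\le\sum x_j'\beta_j .\tag{5.3}$$

We need three estimates for an individual bar, whose index we omit.

First, $\beta\le1$. Indeed, with $\sigma=\|s'\|\le1$,

$$1-\beta\ge1-(1+t)\sigma+t\sigma^2=(1-\sigma)(1-t\sigma)\ge0 .$$

Second, $\alpha\ge1$ if the bar is above its lower bound. In that case $s\cdot v=1$. With $\omega=s-rv$, expansion and (5.1) give

$$\alpha=(1+t)\|\omega\|^2-t\,s'\cdot\omega+2+t-\gamma-\zeta\ \ge\ -\frac{t^2}{4(1+t)}+2+t-\gamma-\zeta=1 .$$

Third, $\beta-\alpha\le C(t)$. With $\delta=s'-s$ we have

$$\beta-\alpha=\delta\cdot s'-(1+t)\|\delta\|^2+v\cdot\big(\gamma s'-(\gamma+\zeta)\delta\big)-\gamma\|v\|^2 .$$

Component $k$ contributes $(s'_k)^2\,\Theta(\delta_k/s'_k,\,v_k/s'_k)$, which is at most $C(t)(s'_k)^2$ by lemma 5.2. This bound extends to $s_k'=0$ by continuity. Hence $\beta-\alpha\le C(t)\|s'\|^2\le C(t)$.

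Combining the three estimates with (5.3), we obtain

$$w(x)-w(a)\le\sum(x_j-a_j)\alpha_j\le\sum(x_j'-a_j)\beta_j+\sum a_j(\beta_j-\alpha_j)\le w(x')-w(a)+C(t)w(a).$$

It remains to minimize over $t$. ∎

The example for part ii) is built from the following numbers.

**Lemma 5.3**: Let $c<C^*$. There are $r,d,\eta\in(0,1)$ and $y,\lambda>0$ such that $d<r(1-\eta)$, $d+y+\lambda>c$, and the three numbers

$$F_1=\eta d+\lambda-\frac yr,\qquad F_2=\eta(\eta+d-1)+\frac{(1-r)y}{r^2}+2\lambda,\qquad F_3=d^2+ry-\lambda$$

are negative.

Proof: For $t\in[0,1]$, take $r,\gamma,\zeta$ as above. Comparing coefficients gives the identity

$$d+y+\lambda=\Theta(d,\eta)+\zeta F_1+\gamma F_2+(1+t)F_3 .\tag{5.4}$$

Choose $d,\eta$ by (5.2). Then $0<d\le\frac13$ and $0<\eta<\frac12$. Solving $F_1=F_2=0$ gives

$$\lambda=\frac{\eta\,(r(1-\eta)-d)}{1+r},\qquad y=r(\eta d+\lambda).$$

The resulting $F_3$ is continuous in $t$. It equals $2/9$ at $t=0$ and $-55/1521$ at $t=1$. Fix a $t\in(0,1)$ with $F_3=0$. Then $r<1$ and

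$$(1-r^2)\lambda=d^2+r^2\eta d>0 .$$

Hence $\lambda>0$, $y>0$ and $d<r(1-\eta)$. By (5.4), $d+y+\lambda=C(t)\ge C^*$.

Now multiply $d,y,\lambda$ by a common factor slightly less than 1, keeping $r$ and $\eta$ fixed. Then $F_1$ remains zero, while $F_2$ and $F_3$ become negative. A sufficiently small increase of $y$ makes all three negative. ∎

Proof of theorem 5.1 ii): Take the numbers of lemma 5.3, and let $\rho<1$ be close to 1. Let $e_1,e_2,e_3$ be the coordinate vectors of $R^3$. Put

$$b_1=(1-d,\,1,\,\eta)^T,\qquad b_2=(r,\,-1,\,1/r)^T,\qquad b_3=(\rho,\,1,\,1/\rho)^T,$$

$$a=(1,0,\dots,0),\qquad x=\Big(1,\ \frac y{1+r},\ \frac\lambda{1-\rho},\ 0,0,0,0,0\Big).$$

Since $d\ne r(1-\eta)$, the vectors $b_1,b_2,b_3$ are independent at $\rho=1$, and therefore also for $\rho$ near 1. Define the load $p$ and two auxiliary vectors by

$$p=K(x)e_1,\qquad q=K(x)e_3,\qquad f=p-b_1 .$$

As $\rho\to1$, all components of $q$ and $f$ tend to $+\infty$, and direct calculation gives

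$$q_2-q_1\to F_1,\qquad q_3-q_1\to F_2,\qquad f_1-f_2\to F_3 .$$

For $\rho$ near 1, the point $q/q_1$ thus lies in the open square $\{1\}\times(0,1)^2$. Choose $b_4,b_5,b_6$ in this square, as the vertices of a triangle with $q/q_1$ in its interior. They are independent, and $q=\sum_{i=4}^6\mu_ib_i$ with all $\mu_i>0$. Finally, put

$$b_7=(1,1,0)^T,\qquad b_8=\Big(0,\,1,\,\frac{f_3}{f_2-f_1}\Big)^T,\qquad x'=(1,0,0,0,0,0,\,f_1,\,f_2-f_1).$$

The last component of $b_8$ tends to infinity. Hence $b_1,b_7,b_8$ are independent for $\rho$ near 1. We now fix such a $\rho$.

We have $K(x)e_1=p$ and $K(x')e_2=b_1+f=p$. The stresses at $x$ and $x'$ are therefore the first and second components of the $b_j$, respectively. All of these lie in $[-1,1]$, so both designs are feasible. Since $f_2=-d-rx_2+\rho x_3$,

$$w(x)-w(x')=x_2+x_3-f_2=d+y+\lambda>c=c\,w(a).$$

We next show that $x$ is a strict local minimum point. Let $s_j$ and $v_j$ be the first and third components of $b_j$. Then $s_jv_j=1$ for $j=2,3$, and $s_jv_j<1$ for all other $j$.

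Suppose that feasible points different from $x$, and no heavier than $x$, converge to $x$. Their normalized differences from $x$ have a limit point $h\neq0$. The derivative of the displacement in this direction is $\dot u=-K^{-1}\sum h_js_jb_j$. We have

$$\sum h_j\le0,\qquad h_j\ge0\ \ (j\ne2,3),\qquad b_i^T\dot u\le0\ \ (i=4,5,6).$$

Because $K^{-1}q=e_3$,

$$\sum_j h_j+\sum_{i=4}^6\mu_i\,b_i^T\dot u=\sum_j h_j(1-s_jv_j).$$

The left side is nonpositive and the right side is nonnegative, so both vanish. It follows that $h_j=0$ for $j\neq2,3$, and that $b_i^T\dot u=0$ for $i=4,5,6$. Thus $\dot u=0$, which means $h_2rb_2+h_3\rho b_3=0$. Hence $h=0$, a contradiction.

Lemma 2.3 now makes all lower bounds positive while preserving the strict inequality between the weights. ∎

## 6. Non-ellipsoidal load combinations

Nothing of the above remains true for any other $Z$, however close to an ellipsoid it may be.

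**Theorem 6.1**: Assume that $Z$ is not an ellipsoid, and let $R>1$. There are a plane ten-bar truss, with fixed and roller supports, and a load matrix $L$ with the following property. For every sufficiently small $a\ge0$, problem P has a local minimum point that weighs more than $R$ times as much as some feasible point.

It suffices to consider $m=2$. By the theorem of Jordan and von Neumann [11], a norm comes from an inner product if and only if it satisfies the parallelogram law. That law involves only two vectors at a time. Hence there is an $m\times2$ matrix $T$ of rank 2 such that the norm $|Ts|_Z=|s|_{T^TZ}$ on $R^2$ does not come from an inner product. If $L$ works for the plane set $T^TZ$, then $LT^T$ works for $Z$, since the loads are the same.

Let $m=2$. We call $(\sigma,z)$ a matching pair if $z\in Z$ and $z\cdot\sigma=|\sigma|_Z=1$. The next lemma uses the known fact that a plane norm with a one-parameter group of isometries is euclidean, cf. [12]. We include the argument.

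**Lemma 6.2**: If $Z\subset R^2$ is not an ellipse, then there are four matching pairs $(\sigma_i,z_i)$ and four vectors $g_i\in R^2$ such that $Q=\sum g_iz_i^T$ is invertible and

$$g_i^TQ\sigma_i<0,\qquad i=1,\dots,4 .$$

The $g_i$ may be chosen parallel neither to each other nor to a coordinate axis.

Proof: Let $J$ be the rotation through a right angle. We claim that the matrices $(J\sigma)z^T$, taken over all matching pairs, span the space of $2\times2$ matrices.

Otherwise there is a matrix $B\ne0$ with $z^TB\sigma=0$ for all matching pairs. Consider a curve $s(\tau)=\exp(\tau B)s_0$, with $s_0\ne0$. The function $|s(\tau)|_Z$ is locally Lipschitz. At a point $\tau_0$ where it is differentiable, choose $z\in Z$ with $z\cdot s(\tau_0)=|s(\tau_0)|_Z$. The difference $|s(\tau)|_Z-z\cdot s(\tau)$ has a minimum at $\tau_0$. The derivative of $|s(\tau)|_Z$ there is thus $z^TBs(\tau_0)=0$.

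Hence the norm is constant along every such curve, and $\exp(\tau B)$ is bounded for $\tau\in R$. Since $B\neq0$, its eigenvalues are nonzero and purely imaginary, and the curves are ellipses centred at the origin. The unit circle of $|\cdot|_Z$ is then an ellipse, and so is its polar $Z$. This contradiction proves the claim.

Choose four matching pairs whose matrices form a basis, and solve

$$\sum\tau_i(J\sigma_i)z_i^T=I+\sum\sigma_iz_i^T$$

for the numbers $\tau_i$. With $g_i=\tau_iJ\sigma_i-\sigma_i$ we get $Q=I$ and $g_i^TQ\sigma_i=-\|\sigma_i\|^2<0$. A small perturbation of the $g_i$ removes any parallelism. ∎

Proof of theorem 6.1: We first describe the truss. It depends on positive numbers $\ell_1,\dots,\ell_6$ and $\delta$, to be chosen below.

A free node, the hub, lies at the origin and has displacement $y\in R^2$. Bars 5 and 6 join it to supports at $(-\ell_5,0)$ and $(0,-\ell_6)$. For $i=1,\dots,4$, bar $i$ is a spoke from the hub to the point $\ell_ig_i/\|g_i\|^2$. The node at this point rolls along the line of the spoke, and we write its displacement as $t_ig_i/\|g_i\|^2$. Bar $6+i$ is a short tie of length $\delta/\|g_i\|$, which continues the spoke outwards to a fixed support.

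With $u=(t_1,\dots,t_4,y_1,y_2)^T$, define vectors $c_h,d_i\in R^6$ by

$$c_i^Tu=t_i-g_i\cdot y,\qquad c_5^Tu=y_1,\qquad c_6^Tu=y_2,\qquad d_i^Tu=t_i .$$

Then $b_h=c_h/\ell_h$ for $h\le6$, and $b_{6+i}=-d_i/\delta$. The $c_h$ form a basis, and $d_i=c_i+g_{i1}c_5+g_{i2}c_6$.

Let $q_i=z_i$ for $i\le4$, and let $q_5^T,q_6^T$ be the rows of $Q$. Then

$$D:=\sum_{i=1}^4d_iz_i^T=\sum_{h=1}^6c_hq_h^T .$$

For a small $\varepsilon>0$, put

$$\xi_i=\sigma_i-\varepsilon Q^Tg_i,\quad\kappa_i=1/\varepsilon\quad(i\le4),\qquad\qquad\xi_h=\varepsilon q_h,\quad\kappa_h=1\quad(h=5,6),$$

and $\theta_h=q_h\cdot\xi_h$. Fix $\varepsilon$ so small that all $\theta_h>0$ and all $\varepsilon+g_i^TQ\sigma_i<0$. Finally, choose

$$\ell_h=\sqrt{\theta_h/\kappa_h},\qquad L_1=\sum_{h=1}^6\kappa_hc_h\xi_h^T,\qquad L=\delta L_1 .$$

Neither the $\ell_h$ nor $L_1$ depend on $\delta$.

*A heavy local minimum.* Let $a=0$ and $x^*=(\theta_1,\dots,\theta_6,0,0,0,0)$. At this point $K=\sum\kappa_hc_hc_h^T$. Since the $c_h$ form a basis,

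$$L_1^TK^{-1}c_h=\xi_h,\qquad D^TK^{-1}c_h=q_h/\kappa_h .$$

It follows that

$$L_1^TK^{-1}d_i=\sigma_i,\qquad D^TK^{-1}d_i=\varepsilon z_i+Q^Tg_i .\tag{6.1}$$

The ties thus have the stress vectors $-\sigma_i$, of norm 1. The other bars have the stress vectors $\delta\xi_h/\ell_h$. Hence $x^*$ is feasible for all small $\delta$.

Consider the function

$$G(x)=\operatorname{trace}\big(D^TK(x)^{-1}L_1\big)=-\sum_{i=1}^4z_i\cdot s_{6+i}(x).$$

Every feasible point satisfies $G(x)\le4$, and $G(x^*)=4$. If the ties have zero volume, then

$$G(x)=\sum_{h=1}^6\theta_h^2/x_h .$$

In particular, $w(x^*)=\sum\theta_h=4$. By (6.1),

$$\frac{\partial G}{\partial x_{6+i}}(x^*)=-\frac{(\varepsilon z_i+Q^Tg_i)\cdot\sigma_i}{\delta^2}=-\frac{\varepsilon+g_i^TQ\sigma_i}{\delta^2}>0 .$$

Near $x^*$, therefore, adding material to any tie increases $G$. Every feasible $x$ near $x^*$ consequently satisfies

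$$4\ge G(x)\ge\sum_{h=1}^6\frac{\theta_h^2}{x_h}=8-\sum_{h=1}^6x_h+\sum_{h=1}^6\frac{(x_h-\theta_h)^2}{x_h},$$

that is,

$$w(x)\ge4+\sum_{h=1}^6\frac{(x_h-\theta_h)^2}{x_h}+\sum_{i=1}^4x_{6+i}.$$

Thus $x^*$ is a strict local minimum point, of weight 4.

*A light feasible design.* Give all ten bars the volume $A\delta$. Put $M=\sum_{j\le10}b_jb_j^T$ and $M_0=\sum_{h\le6}b_hb_h^T$. Then $s_j=A^{-1}L_1^TM^{-1}b_j$. Since $M-M_0$ is positive semidefinite,

$$\sum_{j=1}^{10}\|s_j\|^2=A^{-2}\operatorname{trace}(L_1^TM^{-1}L_1)\le A^{-2}\operatorname{trace}(L_1^TM_0^{-1}L_1).$$

The right side does not depend on $\delta$. We may therefore fix $A$ so that this design is feasible for every $\delta$. Its weight is $10A\delta$, which is less than $4/R$ when $\delta$ is small.

Lemma 2.3 extends the conclusion to all sufficiently small $a\ge0$. ∎

As an example, take two separate load cases, so that $|s|_Z=\max(|s_1|,|s_2|)$. The following data work, with $Q=I$ and $\varepsilon=\frac14$.

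| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma_i$ | $(1,1)$ | $(1,-1)$ | $(1,1)$ | $(-1,1)$ |
| $z_i$ | $(1,0)$ | $(1,0)$ | $(0,1)$ | $(0,1)$ |
| $g_i$ | $(\frac12,-1)$ | $(\frac12,1)$ | $(-1,\frac12)$ | $(1,\frac12)$ |

Here each spoke of $x^*$ has volume $\frac78$, and bars 5 and 6 have volume $\frac14$.

The trap has a simple mechanical meaning. The six main bars are heavy only in order to keep the strains in the ties down. Ties of sufficient size would do this at little cost, but a slight strengthening of them increases the sum $G$ of their critical stresses. For the unit ball the construction is impossible: there $z_i=\sigma_i$, and $\sum g_i^TQ\sigma_i=\operatorname{trace}(QQ^T)\ge0$.

## 7. Fully stressed designs

The classical examples of non-optimal fully stressed designs [5], [6] use separate load cases. Such examples exist for every non-ellipsoidal rule.

**Proposition 7.1**: Assume that $Z$ is not an ellipsoid, and let $a=0$. For some plane three-bar truss and some $L$, there is a fully stressed design, with all volumes positive, that is not a local minimum point.

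Proof: As in section 6, we may take $m=2$. Call a vector $\sigma$ with $|\sigma|_Z=1$ smooth if the norm is differentiable at $\sigma$, and denote the gradient there by $z(\sigma)$. Then $(\sigma,z(\sigma))$ is a matching pair. The smooth vectors are dense in the unit circle of the norm.

Suppose that $z(\sigma)\cdot\sigma'=z(\sigma')\cdot\sigma$ for all smooth $\sigma,\sigma'$. Fixing two independent vectors $\sigma'$ shows that $z(\sigma)=B\sigma$ for a constant matrix $B$. Then $|s|_Z^2=s^TBs$ for all $s$, contrary to assumption. Hence there are smooth $\sigma_1,\sigma_2$, with gradients $z_1,z_2$, such that $z_2\cdot\sigma_1\ne z_1\cdot\sigma_2$. These two vectors are necessarily independent.

The function

$$(z_1+\tau z_2)\cdot(\sigma_1+\tau\sigma_2)-|\sigma_1+\tau\sigma_2|_Z^2$$

vanishes at $\tau=0$ and has a nonzero derivative there. It is therefore positive on an open interval. After normalization we obtain a smooth vector $\sigma_3=k_1\sigma_1+k_2\sigma_2$, with gradient $z_3$, such that

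$$(k_1z_1+k_2z_2)\cdot\sigma_3>1 .$$

Take one free node, with $b_j=\sigma_j$, $x=(1,1,\tau)$ and $L=K(x)$. Then $s_j=\sigma_j$, so $x$ is fully stressed. By (2.1), with $L$ held fixed, the derivative of $|s_i|_Z$ in a direction $h$ is $-(Hh)_i$, where

$$H_{ij}=(b_i^TK^{-1}b_j)\,z_i\cdot\sigma_j .$$

Choose $h=(\varepsilon-k_1z_1\cdot\sigma_3,\ \varepsilon-k_2z_2\cdot\sigma_3,\ 1)^T$, with $\varepsilon>0$ so small that $\sum h_j<0$. At $\tau=0$ we find

$$(Hh)_1=(Hh)_2=\varepsilon,\qquad(Hh)_3=\varepsilon+\sum_{i=1}^2k_i^2\big(1-(z_3\cdot\sigma_i)(z_i\cdot\sigma_3)\big)\ge\varepsilon .$$

By continuity, $Hh>0$ also for small $\tau>0$. A short step along $h$ then reduces the weight and all three stress norms. ∎

Theorems 4.2 and 6.1 and proposition 7.1 together give:

**Corollary 7.2**: Let $a=0$. The following statements about $Z$ are equivalent, where ii)-iv) refer to all trusses and all load matrices $L$.

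i) $Z$ is an ellipsoid.

ii) Every local minimum point is a global minimum point.

iii) There is a constant $R$ such that no local minimum point weighs more than $R$ times as much as any feasible point.

iv) Every fully stressed design is a global minimum point.

## 8. Conclusions

A global stress constraint may be nonconvex, but with zero lower bounds it has no non-global KT-points. The same holds for every ellipsoidal rule of load combination, and for no other rule. For ellipsoids, the worst excess weight of a local minimum is exactly $C^*=0.2760\ldots$ times the weight of the minimum size design, in the sense of a supremum over all trusses, loads and positive lower bounds. For every other rule it is unbounded.

The positive results assume one common stress limit, unlinked variables and no active upper bounds. The examples of section 6 use very unequal bar lengths, and basic loads that act at several nodes. We have not determined which sets $Z$ are safe when all loads act at a single node, nor the best constant in theorem 5.1 when $L=I$.
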